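# Batch gradient training with smoothing $L_{1/2}$ regularization at a speed independent of the smoothing parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu et al. proved that the batch gradient method with smoothing $L_{1/2}$ regularization converges when the learning rate is at most of order $a^{3/2}$, where $a$ is the smoothing parameter. Training then needs at least order $a^{-3/2}$ iterations. We remove this dependence on $a$ by changing only the scalar learning rate. Under an explicit feedback rule the error decreases monotonically, and the number of iterations at which the gradient norm exceeds $\varepsilon$ is bounded uniformly in $a$. For a network with $d$ weights the bound is $4d+O(\varepsilon^{-2})$ once $a$ is small. No boundedness of the weights is assumed. For analytic transfer functions the weights converge, and the count is $O(\varepsilon^{-1})$ uniformly in $a$. We also prove lower bounds: constant rates can need order $a^{-3/2}$ iterations, schedules fixed in advance can need order $a^{-1/2}$, and no positive learning rates avoid a term linear in $d$.

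*Key words:* Feedforward neural networks, Batch gradient method, Smoothing $L_{1/2}$ regularization, Variable learning rate, Convergence, Iteration complexity

## 1. Introduction

A feedforward neural network can be pruned by adding to its error function a penalty that pushes unneeded weights towards zero. The $L_{1/2}$ penalty [1] does this well, but its slope is infinite at the origin. Wu, Fan, Zurada, Wang, Yang and Liu [2] smoothed it on an interval $(-a,a)$ and studied the resulting batch gradient method. Their Theorem 3.1 shows that the error decreases, the gradient tends to zero and the weights converge. It assumes bounded output weights, a learning rate $\eta=O(a^{3/2})$ and, for the last conclusion, finitely many stationary points. Online training and adaptive momentum were treated in [3, 4].

This paper concerns the restriction on $\eta$. The smoothed penalty is close to the $L_{1/2}$ penalty only when $a$ is small. But then the iterates need order $a^{-3/2}$ steps just to leave a fixed neighbourhood of an initial point with nonzero entries.

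Later general results relax the other assumptions and leave this difficulty in place. For analytic transfer functions and small learning rates, convergence of the weights without a finiteness assumption follows from the Łojasiewicz inequality [5, 6]; see [7] for many other optimizers. Josz [8] obtains the rate $o(1/n)$ for the smallest gradient norm, with a bound proportional to the reciprocal of the smallest learning rate. Adaptive learning rates have recently been shown to reach gradient norm $\varepsilon$ in about $\varepsilon^{-7/4}$ steps [9, 10]. Those bounds involve Lipschitz constants of the derivatives of the objective, which here are negative powers of $a$. Methods that change the direction of the update do avoid the difficulty. Examples are half thresholding and other proximal methods [11, 6], and the diagonally scaled method of [12]. We know of no earlier bound for the gradient method itself that stays finite as $a\to0$.

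We prove such a bound. Our rule mixes long and short steps, an idea taken from projective integration of stiff equations [13], where Lafitte and Samaey [14] showed that the number of short steps can be independent of the stiffness. In optimization, Kelner et al. [15] used it for sums of non-interacting strongly convex functions, with a cost polylogarithmic in the condition number, and Davis, Drusvyatskiy and Jiang [16] used it near degenerate minimizers. Stopping a gradient step when a coefficient reaches zero appears in Goeman's algorithm for the $L_1$ penalty [17]. In the present problem the error is nonconvex, the weights interact, and the stiff directions change during training. Moreover, a weight that is being pruned must cross a region of unbounded slope as $a\to 0$. Our contribution is a global and monotone convergence theorem for this situation with no loss in $a$, not even a logarithmic one, together with lower bounds.

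Section 2 describes the method and Section 3 states the theorems. Section 4 gives two examples and Section 5 concludes. The proofs are in the Appendix.

## 2. Batch gradient method with smoothing $L_{1/2}$ regularization

### 2.1. Constant learning rate

The network has $p$ input nodes, $q$ hidden nodes, one output node and transfer function $g$. Let $V\in\mathbb R^{q\times p}$ and $u\in\mathbb R^q$ be the hidden and output weights. We list their $d=q(p+1)$ entries as $W=(w_1,\dots,w_d)^T$. For training samples $\{\xi^j,O^j\}_{j=1}^J$ put

$$\tilde E(W)=\frac12\sum_{j=1}^J\big(O^j-g(u\cdot G(V\xi^j))\big)^2,$$

where $G$ applies $g$ to each coordinate. For $\lambda,a>0$, the error function of [2] is

$$E(W)=\tilde E(W)+\lambda\sum_{i=1}^d f(w_i)^{1/2},\qquad 
f(x)=\begin{cases}|x|,&|x|\ge a,\\[2pt] -\dfrac{x^4}{8a^3}+\dfrac{3x^2}{4a}+\dfrac{3a}{8},&|x|<a.\end{cases}\tag{2.1}$$

The function $f$ is convex and $C^2$, and $|x|\le f(x)\le\max\{|x|,a\}$. We write

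$$F=\lambda f^{1/2},\qquad \varphi=F',\qquad \kappa=\varphi'(0)=\lambda\sqrt{3/2}\;a^{-3/2}.$$

With $E_W$ denoting the gradient, the weights are updated by

$$W^{n+1}=W^n-\eta_ne^n,\qquad e^n=E_W(W^n),\qquad n=0,1,2,\dots\tag{2.2}$$

In [2], $\eta_n=\eta$ is constant and the assumptions are these:

$(A1)$ $g,g',g''$ are bounded.

$(A2)$ The output weights stay bounded.

$(A3)$ $0<\eta<1/(\kappa/2+C_1)$, where $C_1>0$ depends on the network, the data and the preceding bounds.

$(A4)$ The iterates lie in a compact set containing only finitely many stationary points of $E$.

### 2.2. Feedback learning rate

Fix a level $H>0$, and let

$$R=(H/\lambda)^2+1,\qquad D=\{W:\|W\|\le R\},$$

where $\|\cdot\|$ is the Euclidean norm. Let $B,L>0$ be any constants such that $\|\tilde E_W\|\le B$ on $D$ and $\tilde E_W$ is $L$-Lipschitz on $D$. They do not involve $a$. Define

$$r=10B/\kappa,\qquad P_n=\{i:|w_i^n|\le r\},\qquad S_n=\{1,\dots,d\}\setminus P_n .$$

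We regard the weights in $P_n$ as pruned, but they are still updated by (2.2). Put

$$x_n=\Big(\sum_{i\in P_n}(e_i^n)^2\Big)^{1/2},\qquad y_n=\Big(\sum_{i\in S_n}(e_i^n)^2\Big)^{1/2},\qquad \gamma_n=\min\{\|e^n\|,B\}.$$

The trial rate $\tau_n$ is the usual clipped rate $h_n$, shortened so that no unpruned weight crosses zero:

$$h_n=\frac1{16L}\min\Big\{1,\frac{B}{\|e^n\|}\Big\},\qquad 
\tau_n=\min\Big\{h_n,\ \min_{i\in S_n,\ w_i^ne_i^n>0}\frac{w_i^n}{e_i^n}\Big\}.$$

Here $B/0$ and an empty minimum mean $+\infty$. Note that $Lh_n\|e^n\|=\gamma_n/16$. The learning rate is

$$\eta_n=\begin{cases}\tau_n,&\text{if }(1+\kappa\tau_n)x_n\le\gamma_n/2\quad(\text{a long step}),\\ 1/\kappa,&\text{otherwise}\quad(\text{a short step}).\end{cases}\tag{2.3}$$

An iteration costs one gradient evaluation and $O(d)$ further operations.

## 3. Convergence Results

For any sequence generated by (2.2), let

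$$N(\varepsilon)=\#\{n\ge0:\ \|E_W(W^n)\|>\varepsilon\ \text{ or }\ E(W^n)>H\}.$$

This counts unsatisfactory iterates over the whole run, so it also bounds the index of the first satisfactory one. Our assumptions are as follows.

$(B1)$ $g$ is differentiable and $g'$ is locally Lipschitz.

$(B2)$ $E(W^0)\le H$ and $0<a\le a_0$, where

$$a_0=\min\Big\{\frac{\lambda^2}{6000B^2},\ \Big(\frac{\lambda}{400L}\Big)^{2/3},\ \frac{B}{400L\sqrt d}\Big\}.$$

Assumption $(B1)$ is weaker than $(A1)$ and ensures that $B$ and $L$ exist. Every initial value is allowed, since $H=\tilde E(W^0)+\lambda\sum_i\max\{|w_i^0|,1\}^{1/2}$ bounds $E(W^0)$ for all $a\le1$. We use the constants

$$\delta=\frac L\kappa,\qquad \rho=\frac{4r^2}{a^2}=\frac{800B^2a}{3\lambda^2},\qquad \theta=2(\rho+\delta),\tag{3.1}$$

and let $m$ and $\ell$ be the least positive integers such that

$$\theta^m\le\delta,\qquad 16B\sqrt d\,\theta^{\ell}\le\varepsilon .\tag{3.2}$$

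**Theorem 3.1.** Assume $(B1)$ and $(B2)$, let $\{W^n\}$ be generated by (2.2) and (2.3), and let $0<\varepsilon<B$. Then:

(i) $W^n\in D$ and $E(W^{n+1})\le E(W^n)-\frac14\eta_n\|E_W(W^n)\|^2$ for all $n$.

(ii) $E(W^n)$ converges to some $E^*\ge0$.

(iii) $\|E_W(W^n)\|\to0$, and

$$N(\varepsilon)\le(m+1)\Big(d+\frac{256LH}{\varepsilon^2}\Big)+(d+1)\ell.\tag{3.3}$$

Neither $m$ nor $\ell$ increases when $a$ decreases, so $N(\varepsilon)$ is bounded uniformly in $a\in(0,a_0]$. For fixed $\varepsilon$ and all sufficiently small $a$,

$$N(\varepsilon)\le 4d+1+768LH\varepsilon^{-2}.\tag{3.4}$$

(iv) If $g$ is real analytic, or if $(A4)$ holds, then $W^n$ converges to a stationary point $W^*$ of $E$.

(v) If $g$ is real analytic, then $N(\varepsilon)\le C/\varepsilon$, where $C$ depends only on $\tilde E,\lambda,H,B,L$. In particular $C$ is independent of $a$, $\varepsilon$ and $W^0$.

(vi) If $g$ is $C^2$, $W^n\to W^*$ and $\nabla^2E(W^*)\succeq\mu I$ with $0<\mu\le L$, then

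$$\|W^n-W^*\|=O\Big(\big(1-\tfrac{\mu}{64L}\big)^{n/(2m+2)}\Big)\qquad(n\to\infty).$$

(vii) $P_n\subset P_{n+1}$ for all $n$. Thus a pruned weight stays below $9Ba^{3/2}/\lambda$ in modulus forever. Whenever $\|E_W(W^n)\|\le B$, every other weight has modulus at least $\lambda^2/(16B^2)$.

Statements (i)–(iv) strengthen the four conclusions of [2, Theorem 3.1]. The gap in (vii) is of the kind found by Chen, Xu and Ye [18] for $\ell_2$–$\ell_p$ minimization. The proofs use only that $\tilde E\ge0$ has a locally Lipschitz gradient, and is analytic or $C^2$ where stated. They therefore cover networks of any depth.

**Remark 3.1.** For every $a>0$, the constant rate $1/(\kappa+L)$ gives $N(\varepsilon)\le2(\kappa+L)H\varepsilon^{-2}$ when $E(W^0)\le H$; see the proof of Lemma 6.2. This is bounded uniformly for $a\ge a_0$. So $(B2)$ excludes only the range in which small smoothing causes no difficulty.

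The next theorem shows that both the feedback and the term linear in $d$ are needed. Call a weight *idle* if $\tilde E$ does not depend on it. For example, an input coordinate that vanishes on all samples produces $q$ idle weights.

**Theorem 3.2.** Assume $(B1)$, suppose there are $\nu\ge2$ idle weights, and let $0<\varepsilon<\lambda^2/(2H)$. The iteration (2.2) has the following properties.

(i) Fix $a>0$. For almost every $W^0$ having an idle weight of modulus $\omega\ge2a$, every constant learning rate $\eta>0$ gives $N(\varepsilon)\ge\frac17(\omega/a)^{3/2}$.

(ii) Fix $a>0$, $\omega\ge50a$ and a positive sequence $\{\eta_n\}$. There is an initial value in $[a,\omega]$ for one idle weight such that $N(\varepsilon)\ge\frac18(\omega/a)^{1/2}$, whatever the other initial weights are.

(iii) For almost every $W^0$ there is $a_*>0$ such that $N(\varepsilon)\ge\nu$ for every $a<a_*$ and every positive sequence $\{\eta_n\}$. The sequence may depend on $W^0$, $a$ and the data.

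## 4. Examples

These examples evaluate the bounds above. They are not simulations.

### *4.1. Unused inputs*

Take any network with $d_0$ weights and any training set, and fix $H$ above its initial error with the unsmoothed penalty. Append $k\ge2$ input coordinates that vanish on all samples. Then $d=d_0+qk$, while $B$ and $L$ remain valid. Start the new weights so close to zero that the unsmoothed error stays below $H$, and fix $\varepsilon<\min\{B,\lambda^2/(2H)\}$.

For almost every such $W^0$ and all small $a$, the rule (2.3) satisfies

$$d-d_0\le N(\varepsilon)\le4d+1+768LH\varepsilon^{-2},$$

and the lower bound holds for all positive learning rates. As $k\to\infty$, the rule is therefore optimal up to a factor $4+o(1)$. By Theorem 3.2(i) and Remark 3.1, the best constant rate has $N(\varepsilon)$ of exact order $a^{-3/2}$.

### *4.2. Size of the constants*

Suppose $\lambda=B=L=1$ and $d=100$, so that $a_0=1/6000$. Table 1 compares the coefficients of $H\varepsilon^{-2}$ in Remark 3.1 and in (3.3).

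Table 1: Coefficient of $H\varepsilon^{-2}$ in the two upper bounds

| $a$ | Constant rate | $m$ | Rule (2.3) |
|---|---|---|---|
| $10^{-4}$ | $2.4\times10^{6}$ | 5 | 1536 |
| $10^{-6}$ | $2.4\times10^{9}$ | 3 | 1024 |
| $10^{-12}$ | $2.4\times10^{18}$ | 2 | 768 |

## 5. Conclusions

With the learning rate (2.3), the batch gradient method keeps its monotonicity and its weak and strong convergence, and its iteration bound no longer grows as the smoothing is removed. This is impossible with constant or prescheduled rates. The rule needs upper bounds $B$ and $L$ for the unregularized error, and the analysis assumes exact arithmetic. The numerical constants have not been optimized. We have not determined the best power of $a$ for prescheduled rates.

## 6. Appendix

Until the proof of Theorem 3.2 we assume $(B1)$ and $(B2)$. Put $\Gamma=B+\sqrt d\,\kappa a$ and $b^n=\tilde E_W(W^n)$, so that $e_i^n=b_i^n+\varphi(w_i^n)$. The definition of $a_0$ gives

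$$\rho\le\tfrac1{20},\qquad \delta\le\tfrac1{400},\qquad \theta\le\tfrac19,\qquad r\le\tfrac a2,\qquad \delta\Gamma=\delta B+L\sqrt d\,a\le\tfrac B{200}.\tag{6.1}$$

**Lemma 6.1.** The function $\varphi$ is odd and has the following properties, of which (a)–(c) hold for every $a>0$.

(a) $\varphi'\le\kappa$ everywhere, $\varphi'(x)<0$ for $|x|\ge a$, and $\varphi'(x)\ge\kappa(1-4x^2/a^2)$ for $|x|\le a$.

(b) On $(0,\infty)$, $\varphi(x)/x$ is positive, decreasing and at most $\kappa$. It equals $\kappa/\sqrt6$ at $a$ and $\kappa/(8\sqrt6)$ at $4a$. Also $|\varphi|\le\kappa a$.

(c) $F(y)-F(x)\le\varphi(x)(y-x)$ if $x\ge4a$ and $y\ge0$. Moreover $F(y)-F(x)\le\frac12\varphi(x)(y-x)$ if $0\le y\le x$.

(d) $(1-\rho)\kappa\le\varphi'\le\kappa$ on $[-r,r]$, and $\varphi\ge4B$ on $[r,4a]$.

*Proof.* For $x\ge a$ we have $\varphi(x)=\lambda/(2\sqrt x)$. For $|x|\le a$ put $s=x^2/a^2$ and $\Lambda=1+2s-s^2/3$. Then $f=3a\Lambda/8$, and differentiation gives

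$$\varphi(x)=\kappa x\,\frac{1-s/3}{\Lambda^{1/2}},\qquad \frac{\varphi'(x)}{\kappa}=\frac{1-s}{\Lambda^{1/2}}-\frac{2s(1-s/3)^2}{\Lambda^{3/2}}.$$

On $0\le s\le1$, $\Lambda$ increases and $1\ge\Lambda^{-1/2}\ge(1+2s)^{-1/2}\ge1-s$. Hence $1\ge\varphi'/\kappa\ge(1-s)^2-2s\ge1-4s$. These formulas give (a) and (b).

For $x\ge4a$ and $y\ge0$,

$$F(x)+\varphi(x)(y-x)=\lambda\frac{x+y}{2\sqrt x}\ge\lambda\max\{\sqrt y,\sqrt a\}\ge F(y).$$

For $0\le y<x$, (b) gives

$$F(x)-F(y)\ge\frac{\varphi(x)}x\int_y^xt\,dt\ge\tfrac12\varphi(x)(x-y).$$

This proves (c). The first part of (d) follows from (a). On $[r,a]$ we have $\varphi\ge\kappa r/\sqrt6>4B$. On $[a,4a]$ we have $\varphi\ge\varphi(4a)=\kappa a/(2\sqrt6)\ge\kappa r/\sqrt6$. ∎

In particular $\|E_W\|\le\Gamma$ on $D$.

**Lemma 6.2.** For every $n$, $W^n\in D$, $E(W^{n+1})\le E(W^n)-\frac14\eta_n\|e^n\|^2$, and $P_n\subset P_{n+1}$.

*Proof.* Since $f(x)\ge|x|$,

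$$E(W)\le H\quad\Longrightarrow\quad\|W\|\le\Big(\sum_i|w_i|^{1/2}\Big)^2\le R-1.\tag{6.2}$$

Assume inductively that $E(W^n)\le H$, and drop the index $n$. We claim that

$$E(W-te)\le E(W)-\tfrac14t\|e\|^2\quad\text{whenever }0\le t\le\eta\text{ and }W-te\in D.\tag{6.3}$$

Given (6.3), the segment from $W$ to $W-\eta e$ cannot meet the boundary of $D$, by (6.2). So (6.3) applies at $t=\eta$, and the induction continues.

Since $\varphi'\le\kappa$, we have

$$E(W-te)-E(W)\le-t\big(1-\tfrac12t(\kappa+L)\big)\|e\|^2 .$$

This proves (6.3) for a short step. With the same boundary argument and $\eta=1/(\kappa+L)$, it also proves Remark 3.1.

For a long step, set $\Delta_i=-tb_ie_i+F(w_i-te_i)-F(w_i)$. Then

$$E(W-te)-E(W)\le\sum_i\Delta_i+\tfrac12Lt^2\|e\|^2 .$$

For $i\in P$, the bound $\varphi'\le\kappa$ gives $\Delta_i\le-te_i^2+\frac12\kappa t^2e_i^2$. For $i\in S$ we may assume $w_i>0$ by symmetry, and then $w_i-te_i\ge0$ by the definition of $\tau$. If $w_i\ge4a$, Lemma 6.1(c) gives $\Delta_i\le-te_i^2$. If $r<w_i<4a$, then $\varphi(w_i)\ge4B\ge4|b_i|$, so $e_i>0$, and Lemma 6.1(c) gives

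$$\Delta_i\le-te_i\big(b_i+\tfrac12\varphi(w_i)\big)\le-\tfrac13te_i^2 .$$

The test in (2.3) implies $\kappa\tau x^2\le\frac14(1+\kappa\tau)^2x^2\le\|e\|^2/16$. Also $L\tau\le1/16$. Therefore

$$E(W-te)-E(W)\le-t\big(\tfrac13-\tfrac1{32}-\tfrac1{32}\big)\|e\|^2,$$

which proves (6.3).

Finally, let $i\in P$. After a short step its modulus is at most

$$|w_i-\varphi(w_i)/\kappa|+B/\kappa\le\rho r+r/10\le r.$$

For a long step, $(1-\rho)\kappa|w_i|\le|\varphi(w_i)|\le B+x\le3B/2$ and $\kappa\tau|e_i|\le B/2$. The new modulus is then at most $3B/\kappa\le r$. ∎

Call $n$ *terminal* if $P_{n+1}\ne P_n$. By Lemma 6.2 there are at most $d$ terminal indices. They divide the run into at most $d+1$ *phases*, on each of which $P_n$ is constant.

Call a step *full* if it is long and $\tau_n=h_n$. A long step that is not full sends a weight of $S_n$ to zero, so its index is terminal.

Call $n$ *steep* if $r<|w_i^n|<4a$ for some $i$. For this $i$, Lemma 6.1(d) shows that $e_i^n$ has the sign of $w_i^n$ and that $|e_i^n|\ge\frac34|\varphi(w_i^n)|\ge3B$. Together with Lemma 6.1(b), this gives

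$$\|e^n\|\ge3B,\qquad \kappa\tau_n\le\tfrac43\cdot8\sqrt6<27\qquad(n\text{ steep}).\tag{6.4}$$

An index that is not steep is *balanced* if $x_n\le y_n$, and *unbalanced* otherwise.

**Lemma 6.3.** Suppose $n$ is not terminal.

(a) If $n$ is steep, so is $n+1$.

(b) If step $n$ is short, then $x_{n+1}\le\rho x_n+\delta\|e^n\|$.

(c) If $n+1$ is not steep, then $y_{n+1}\ge y_n-L\eta_n\|e^n\|$.

(d) If $n$ is balanced, then $n+1$ is balanced or steep.

(e) If $n$ is unbalanced, then $x_{n+1}\le\theta x_n$.

*Proof.* No weight of $S_n$ changes sign. For a long step this follows from the definition of $\tau_n$. For a short step and $w_i^n>0$, the bound $\varphi(w_i^n)\le\kappa w_i^n$ gives $w_i^{n+1}\ge-B/\kappa>-r$. As $|w_i^{n+1}|>r$, we get $w_i^{n+1}>r$. Negative weights are symmetric. A weight with $r<|w_i^n|<4a$ moves towards zero, so it remains in that range. This proves (a).

By the mean value theorem,

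$$e_i^{n+1}=\big(1-\eta_n\varphi'(\zeta_i)\big)e_i^n+b_i^{n+1}-b_i^n,\qquad \|b^{n+1}-b^n\|\le L\eta_n\|e^n\|,\tag{6.5}$$

with $\zeta_i$ between $w_i^n$ and $w_i^{n+1}$. For $i\in P_n$ we have $|\zeta_i|\le r$, so Lemma 6.1(d) gives (b). If $n+1$ is not steep, neither is $n$. Then $|\zeta_i|\ge4a$ and $\varphi'(\zeta_i)<0$ for $i\in S_n$, which gives (c).

For (d), suppose $n+1$ is not steep, and note that $\|e^n\|\le\sqrt2\,y_n$. For a short step, (b) and (c) give

$$x_{n+1}\le\rho x_n+2\delta y_n,\qquad y_{n+1}\ge(1-2\delta)y_n,\tag{6.6}$$

so $x_{n+1}\le y_{n+1}$ by (6.1). For a long step, (6.5), (2.3) and (c) give

$$x_{n+1}\le(1+\kappa\tau_n)x_n+\tfrac1{16}\|e^n\|\le\tfrac9{16}\|e^n\|\le\big(\tfrac1{\sqrt2}-\tfrac1{16}\big)\|e^n\|\le y_{n+1}.$$

In case (e), $x_n>\|e^n\|/\sqrt2$, so the test in (2.3) fails and the step is short. Now (b) gives the claim. ∎

**Lemma 6.4.** Let $n$ be balanced or steep. There is $n'\in\{n,\dots,n+m\}$ such that either $n'$ is terminal, or step $n'$ is full and $\|e^{n'}\|\ge\gamma_n/2$.

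*Proof.* Suppose steps $n,\dots,n+m-1$ are all short and not terminal. We show that step $k=n+m$ is long.

If $k$ is steep, Lemma 6.3(b), the bound $\rho^m\le\delta$ and (6.1) give

$$x_k\le\rho^m\Gamma+\frac{\delta\Gamma}{1-\rho}\le3\delta\Gamma\le\frac{3B}{200}.$$

By (6.4), $(1+\kappa\tau_k)x_k\le84B/200<B/2=\gamma_k/2$.

If $k$ is not steep, all of $n,\dots,k$ are balanced, by Lemma 6.3(a) and (d). For $n\le j<k$ and $t\ge0$, (6.6) shows that $x_j\le ty_j$ implies

$$x_{j+1}\le\frac{\rho t+2\delta}{1-2\delta}\,y_{j+1}\le\big(\theta t+\tfrac52\delta\big)y_{j+1}.$$

Starting from $t=1$, we obtain

$$x_k\le\Big(\theta^m+\frac{5\delta}{2(1-\theta)}\Big)y_k\le4\delta\|e^k\|.$$

By (6.1), $x_k\le\min\{\|e^k\|/100,\,B/50\}\le\gamma_k/4$. Also $\kappa\tau_kx_k\le4Lh_k\|e^k\|=\gamma_k/4$. The test in (2.3) thus holds in both cases.

Let $n'\ge n$ be the first index that is terminal or has a long step. We have shown that $n'\le n+m$. Suppose $n'$ is not terminal, so that its step is full. If $n'$ is steep, then $\|e^{n'}\|\ge3B$. Otherwise $n,\dots,n'$ are balanced, and (6.6) gives

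$$\|e^{n'}\|\ge(1-2\delta)^my_n\ge(1-2m\delta)\|e^n\|/\sqrt2 .$$

By the minimality of $m$, $\delta\le\min\{1/400,\,9^{1-m}\}$. Hence $m\delta\le1/100$ and $\|e^{n'}\|\ge\|e^n\|/2$. ∎

For analytic $g$ we use the following standard results.

*Łojasiewicz inequality* [19, Theorem 3.1]. If $\bar W$ is a stationary point of a $C^1$ subanalytic function $E$, there are $c>0$ and $\alpha\in[0,1)$ with $|E-E(\bar W)|^\alpha\le c\|E_W\|$ near $\bar W$.

*Definable families* [20, 21]. The o-minimal structure $\mathbb R_{\rm an}$ contains the semialgebraic sets and the graphs of analytic functions restricted to compact cubes. It is closed under products, Boolean operations and projections. A definable family of nonempty sets has a definable selection. For a definable family of maps from subsets of $\mathbb R$ to $\mathbb R^d$, there is an integer $Q$ such that each domain splits into at most $Q$ points and open intervals, with all coordinates of the map $C^1$ and monotone on each interval.

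The next lemma is a quantitative Sard estimate of the type introduced by Yomdin [22]. We prove it because we need uniformity in $a$.

**Lemma 6.5.** Let $g$ be real analytic. There is an integer $Q$ such that, for all $a\in(0,a_0]$ and $s\in(0,B]$, the set

$$\Sigma(a,s)=\{E(W):W\in D,\ \|E_W(W)\|\le s\}$$

is covered by at most $Q$ intervals of length $2Rds$.

*Proof.* The function $\tilde E$ is analytic, and the penalty is semialgebraic jointly in $(a,W)$. So the family is definable in $\mathbb R_{\rm an}$. For $t\in\Sigma(a,s)$, select definably a point $Y(a,s,t)\in D$ with $E(Y)=t$ and $\|E_W(Y)\|\le s$. Take $Q$ for the family of maps $t\mapsto Y(a,s,t)$. On each of the resulting open intervals,

$$1=E_W(Y)\cdot Y'\le s\sum_i|Y_i'|.$$

Each $Y_i$ is monotone with values in $[-R,R]$. Integration shows that the interval has length at most $2Rds$. ∎

*Proof of (i) and (ii) of Theorem 3.1.* Statement (i) is contained in Lemma 6.2. Statement (ii) follows because $E\ge0$. ∎

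*Proof of (iii) of Theorem 3.1.* By (i), a full step satisfies

$$E(W^n)-E(W^{n+1})\ge\tfrac14h_n\|e^n\|^2\ge\frac{\gamma_n^2}{64L}.\tag{6.7}$$

Let $K(s)$ be the number of full steps with $\|e^n\|>s$. Then $K(s)\le64LH/s^2$ for $0<s\le B$.

Since $E(W^n)\le H$ always holds, we need only count indices with $\|e^n\|>\varepsilon$. If such an index is balanced or steep, Lemma 6.4 assigns to it a terminal index or a full step with gradient norm above $\varepsilon/2$. Each of these is assigned at most $m+1$ times.

By Lemma 6.3(a) and (d), the unbalanced indices form an initial segment of each phase. We always have $x_n\le B+\sqrt d\,\kappa r\le11B\sqrt d$. By Lemma 6.3(e), an unbalanced index that comes $j$ steps after the start of its phase satisfies

$$\|e^n\|\le\sqrt2\,x_n\le16B\sqrt d\,\theta^j.\tag{6.8}$$

So each phase has at most $\ell$ unbalanced indices with $\|e^n\|>\varepsilon$. Altogether,

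$$N(\varepsilon)\le(m+1)\big(d+K(\varepsilon/2)\big)+(d+1)\ell,\tag{6.9}$$

which gives (3.3). As $N(\varepsilon)$ is finite for every $\varepsilon\in(0,B)$, we have $e^n\to0$.

By (3.1), $\delta=c_1a^{3/2}$ and $\theta=c_2a+2c_1a^{3/2}$, with $c_1,c_2>0$ independent of $a$. Since $\theta>\delta$, we have $m\ge2$. For each $k\ge2$, both $\theta$ and $\theta^k/\delta$ are increasing in $a$ and tend to zero as $a\to0$. Thus $m$ and $\ell$ do not increase when $a$ decreases, and eventually $m=2$ and $\ell=1$. This proves (3.4). ∎

*Proof of (iv) of Theorem 3.1.* The sequence is bounded, and $\|W^{n+1}-W^n\|\le\|e^n\|/(16L)\to0$. Its cluster set is therefore compact and connected. It consists of stationary points with value $E^*$. Under $(A4)$ it is finite, hence a single point.

For analytic $g$ we use the argument of [5]. The function $E$ is subanalytic. Put $Z_n=E(W^n)-E^*$. If some $Z_n=0$, then $e^n=0$ by (i), and the sequence is eventually constant. Otherwise, cover the cluster set by finitely many neighbourhoods on which the Łojasiewicz inequality holds, and take the largest constant $c$ and the largest exponent $\alpha$. Then $Z_n^\alpha\le c\|e^n\|$ for all large $n$. Concavity and (i) give

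$$Z_n^{1-\alpha}-Z_{n+1}^{1-\alpha}\ge(1-\alpha)\frac{Z_n-Z_{n+1}}{Z_n^\alpha}\ge\frac{1-\alpha}{4c}\|W^{n+1}-W^n\|.$$

The increments are summable, so $W^n$ converges. ∎

*Proof of (v) of Theorem 3.1.* Let $s=2^{-j}B$ with $j\ge0$, and consider the full steps with $s/2<\|e^n\|\le s$. Their starting values $E(W^n)$ lie in $\Sigma(a,s)$. By (6.7) and monotonicity, these values are at least $s^2/(256L)$ apart. Lemma 6.5 bounds their number by

$$Q\Big(1+\frac{512LRd}{s}\Big)\le\frac{Q(B+512LRd)}{s}.$$

Summing over the values $s=2^{-j}B>\varepsilon/2$ gives

$$K(\varepsilon/2)\le\frac{64LH}{B^2}+\frac{4Q(B+512LRd)}{\varepsilon}.$$

Insert this in (6.9). The integer $m$ is at most its value at $a_0$, and $\ell\le1+\log_9(16B\sqrt d/\varepsilon)$. Since $\varepsilon<B$, the claim follows. ∎

*Proof of (vi) of Theorem 3.1.* On a small ball about $W^*$ we have $\nabla^2E\succeq\frac\mu2I$. So for large $n$, with $Z_n=E(W^n)-E^*$,

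$$\|e^n\|^2\ge\mu Z_n\ge\tfrac14\mu^2\|W^n-W^*\|^2.\tag{6.10}$$

All large $n$ lie in the last phase and satisfy $\|e^n\|<B$, so they are not steep. If the whole last phase is unbalanced, (6.8) and (6.10) give $\|W^n-W^*\|=O(9^{-n})$, which suffices.

Otherwise all large indices are balanced. By Lemma 6.4, every $m+1$ consecutive steps then include a full step. By (6.7) and (6.10), that step multiplies $Z_n$ by at most $1-\mu/(64L)$. The other steps do not increase $Z_n$. A further use of (6.10) gives the stated rate. ∎

*Proof of (vii) of Theorem 3.1.* The inclusion is in Lemma 6.2, and $r=10B/\kappa<9Ba^{3/2}/\lambda$. If $\|e^n\|\le B$, then $n$ is not steep, by (6.4). For $i\in S_n$ it follows that $\lambda/(2|w_i^n|^{1/2})=|\varphi(w_i^n)|\le2B$, which is the stated bound. ∎

We turn to Theorem 3.2. An idle weight evolves by

$$z_{n+1}=U_{\eta_n}(z_n),\qquad U_\eta(z)=z-\eta\varphi(z).$$

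For $|z|\ge a$, this map equals $T_c(z)=z-c\,\mathrm{sgn}(z)|z|^{-1/2}$ with $c=\eta\lambda/2$. Note that $T_c'>1$ on both half-lines.

*Every index with $|z_n|\ge a$ is counted by $N(\varepsilon)$.* Indeed, if $E(W^n)\le H$, then $\lambda|z_n|^{1/2}\le H$, and so $\|e^n\|\ge|\varphi(z_n)|\ge\lambda^2/(2H)>\varepsilon$.

We use three standard facts about semialgebraic sets [20]. Dimension does not increase under semialgebraic maps or closure. A set with finite fibres over $\mathbb R$ has dimension at most one. A subset of $\mathbb R^k$ of dimension less than $k$ has measure zero.

*Proof of (i) of Theorem 3.2.* First let $\eta\le6/\kappa$ and $|z_0|=\omega$. While $|z_n|\ge\omega/2\ge a$, the index is counted and

$$|z_{n+1}-z_n|\le\frac6\kappa\cdot\frac{\lambda}{\sqrt{2\omega}}=\frac{2\sqrt3\,a^{3/2}}{\sqrt\omega}.$$

At least $(\omega/a)^{3/2}/(4\sqrt3)$ steps are needed to cover the distance $\omega/2$. Since $4\sqrt3<7$, the bound follows.

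Now let $\eta>6/\kappa$ and suppose $N(\varepsilon)<\infty$. Every idle weight eventually stays in $(-a,a)$. On that interval, Lemma 6.1(b) gives $|U_\eta(z)|\ge(\sqrt6-1)|z|$. As $\sqrt6-1>1$, every idle weight is eventually exactly zero.

The semialgebraic map $U_\eta$ has finite fibres. Otherwise $\varphi'=1/\eta$ on an interval, whereas $\varphi'$ is negative for $|z|\ge a$ and is analytic and nonconstant on $(-a,a)$. Hence, for each $k$, the semialgebraic set

$$\{(\eta,z,z'):\eta>0,\ U_\eta^k(z)=U_\eta^k(z')=0\}$$

has finite fibres over $\eta$. Its projection to the $(z,z')$-plane has measure zero. For almost every $W^0$, the initial values of two fixed idle weights avoid all these countably many projections. Then $N(\varepsilon)=\infty$ for every $\eta>6/\kappa$. ∎

*Proof of (ii) of Theorem 3.2.* Put $c_n=\eta_n\lambda/2$, $A_0=[a,\omega]$ and

$$A_{n+1}=\{|T_{c_n}(z)|:z\in A_n\}\cap[a,\infty).$$

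The maps are odd. So if $A_n\ne\emptyset$, some trajectory starting in $[a,\omega]$ has $|z_k|\ge a$ for all $k\le n$, and it has $N(\varepsilon)\ge n+1$.

For $\beta\ge a$, say that a set *has size $\beta$* if it contains $[a,\beta]$ or a closed interval of length $2\beta$. It then has every smaller size down to $a$. We claim that if $A_n$ has size $\beta\ge25a$, then $A_{n+1}$ has size $\beta-4\sqrt{a\beta}$.

Suppose first that $A_n\supset[a,\beta]$ and $c_n<4\beta\sqrt a$. Then $T_{c_n}(a)<a$ and $T_{c_n}(\beta)>\beta-4\sqrt{a\beta}$, and the claim follows.

In the remaining cases, $T_{c_n}(A_n)$ contains a closed interval $I$ of length $2\beta$. If $A_n$ contains such an interval, this follows from $T_{c_n}'>1$. If $A_n\supset[a,\beta]$ and $c_n\ge4\beta\sqrt a$, it follows from

$$T_{c_n}(\beta)-T_{c_n}(a)\ge c_n(a^{-1/2}-\beta^{-1/2})\ge2\beta .$$

If $I$ misses $(-a,a)$, then $A_{n+1}$ contains $I$ or $-I$. Otherwise $I$ has a point of modulus less than $a$ and an endpoint of modulus greater than $\beta-a$, so $A_{n+1}\supset[a,\beta-a]$. This proves the claim.

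By induction, $A_n$ has size $\omega-4n\sqrt{a\omega}$ as long as this number is at least $\omega/2\ge25a$. Taking $n=\lfloor\frac18(\omega/a)^{1/2}\rfloor$ finishes the proof. ∎

*Proof of (iii) of Theorem 3.2.* For $c>0$, the map $T_c$ sends each open half-line bijectively onto $\mathbb R$. Its two inverses $\psi_c^{\pm}$ are $1$-Lipschitz and are semialgebraic jointly in $c$ and their argument.

Let $X\subset\mathbb R^\nu$ consist of the vectors for which there is one tuple $(c_0,\dots,c_{\nu-2})\in(0,\infty)^{\nu-1}$ such that every coordinate has the form

$$\psi_{c_0}^{\sigma_0}\circ\cdots\circ\psi_{c_{k-1}}^{\sigma_{k-1}}(0),\qquad 0\le k\le\nu-1.$$

The integer $k$ and the signs $\sigma_j$ may depend on the coordinate, and $k=0$ means the value $0$. The set $X$ is a finite union of semialgebraic images of $(0,\infty)^{\nu-1}$, and it does not depend on $a$. Its closure has measure zero. For almost every $W^0$, the vector of idle initial weights therefore has positive distance $a_*$ from $X$ in the maximum norm.

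Suppose $N(\varepsilon)\le\nu-1$. Some index in $\{0,\dots,\nu-1\}$ is not counted, so each idle weight enters $(-a,a)$ for the first time at some $k\le\nu-1$. Until then it follows the maps $T_{c_j}$ with $c_j=\eta_j\lambda/2$. Thus

$$z_0=\psi_{c_0}^{\sigma_0}\circ\cdots\circ\psi_{c_{k-1}}^{\sigma_{k-1}}(z_k),\qquad |z_k|<a.$$

Replacing $z_k$ by $0$ changes this value by less than $a$. The vector of idle initial weights is then within $a$ of $X$, which is impossible when $a<a_*$. ∎
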